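# Conditioning Infinite-Dimensional Diffusions, With and Without Doob's $h$-Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Pidstrigach et al. (2025) showed that the control which conditions an elliptic diffusion in $\mathbb R^n$ on a terminal observation can be learned by regression against a Malliavin weight. They suggested that this extends to infinite dimensions. We determine exactly when it does, for a class of semilinear evolution equations with multiplicative noise and polynomially growing drifts that may lose derivatives. We construct a regression target such that, for every observation, the loss is finite and the conditional law solves the controlled equation. That equation identifies the conditional law for all observations if and only if the linear semigroup is Hilbert–Schmidt at all positive times. Bridges need no such condition: the regression identifies them even when they are singular to the reference process on every initial time interval, so that no $h$-transform exists. The results cover Allen–Cahn and two-dimensional Navier–Stokes equations, and noise-free inpainting in function space.

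## 1. Introduction

Many conditioning problems concern fields rather than vectors. Examples are a phase profile forced into another metastable state, a fluid constrained to reach a given configuration, and an image model required to match a patch at every resolution.

**Reference System.** We consider an evolution equation in a Hilbert space $H$,
$$dX_t=(AX_t+b_t(X_t))\,dt+\sigma_t(X_t)\,dB_t,\qquad X_0=x_0. \tag{1}$$
An *observation* is a random variable $Y=G(X_T,\xi)$, where $G$ is Borel with values in a Polish space and $\xi$ is independent of $B$. The case $Y=X_T$ gives *bridges*.

**Guidance and Control.** We seek a control $u=u(\cdot\,;y)$ for which
$$dX_t=(AX_t+b_t(X_t)+u_t(X_t))\,dt+\sigma_t(X_t)\,dB_t,\qquad X_0=x_0, \tag{2}$$
generates the conditional law $\mathbb P^y$ of (1) given $Y=y$. In $\mathbb R^n$, Theorem 2.1 of Pidstrigach et al. (2025) obtains this control by least squares, without differentiating $G$. Their proof identifies the minimiser with the conditional score in Doob's $h$-transform.

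**Singular Conditional Laws.** An $h$-transform requires $\mathbb P^y$ to have a density with respect to the reference law $\mathbb P$ before time $T$. In infinite dimensions this fails already for Brownian bridges. One must then show by other means both that a control exists and that it determines the law.

**Integration by Parts on Path Space.** We obtain the control from variations of the noise that leave $X_T$ fixed to first order. The variations are chosen so that the resulting weight is an explicit Ornstein–Uhlenbeck bridge drift plus a remainder in the Cameron–Martin space. The explicit part carries all the singularity, and Girsanov's theorem applies to the remainder.

**Outline and Contributions.**

- In Section 2 we prove the conditioning theorem for (1). We give a necessary and sufficient spectral condition for it to hold for all observations, and show that it always holds for bridges.
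- In Section 3 we treat partial linear observations under additive noise. There the unweighted loss has a dimension-free bound, whereas the original loss can be identically infinite even in $\mathbb R^2$.
- In Section 4 we give examples.

Auxiliary results are proved in Appendix A. Earlier work is discussed in Appendix B.

## 2. Theoretical Background and Main Result

Let $I$ be $\{1,\dots,n\}$ or $\mathbb N$. Let $U=\ell^2(I)$, with basis $(e_k)$, inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $B$ be a cylindrical Brownian motion on $U$. Fix $q_k>0$ and $\lambda_k\ge0$, and put $A=-\operatorname{diag}(\lambda_k)$. The state space $H$ and two auxiliary spaces $H_\pm$ have norms
$$\|x\|^2=\sum_kq_k(x^k)^2,\qquad \|x\|_+^2=|x|^2+\|x\|^2,\qquad \|x\|_-^2=\sum_k\min(1,q_k)(x^k)^2 .$$
For operators on $U$, we write $|\cdot|_{\rm HS}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{+,\rm HS}$ for the Hilbert–Schmidt norms into $U$, $H$ and $H_+$.

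**Assumption 2.1.** The coefficients are jointly Borel. There are $\gamma\in(0,\frac12)$ and $C_0,m\ge0$ such that the following hold for all $r\in(0,T]$, $t\in[0,T]$ and $x\in H$.

- **(A1)** $\|e^{rA}\|_{\rm HS}\le C_0r^{-\gamma}$.
- **(A2)** The drift $b_t$ maps $H$ to $\mathbb R^I$. The map $e^{rA}b_t:H\to H_+$ is Gâteaux differentiable, and its value and derivative at $x$ have norm at most $C_0r^{-\gamma-1/2}(1+\|x\|)^m$.
- **(A3)** The operator $\sigma_t(x)$ is self-adjoint on $U$, and it and its inverse have norm at most $C_0$. The map $x\mapsto e^{rA}(\sigma_t(x)-\mathrm{Id})$ is Gâteaux differentiable for $\|\cdot\|_{+,\rm HS}$, and its value and derivative have norm at most $C_0r^{-\gamma}$.
- **(A4)** Equation (1) has a mild solution with paths in $C([0,T];H)$, and $\sup_t\mathbb E\|X_t\|^p<\infty$ for all $p$.

We abbreviate $b_t=b_t(X_t)$, and likewise $\sigma_t$, $\nabla b_t$ and $\nabla\sigma_t$. We put $a_t=\sigma_t^2$ and $\mathcal F_t=\sigma(X_r:r\le t)$.

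A *solution* of (2) is a law on $C([0,T);H)$, started at $x_0$, under which the processes
$$M^k_t=X^k_t-x^k_0-\int_0^t\big(-\lambda_kX^k_s+b^k_s+u^k_s(X_s)\big)\,ds \tag{3}$$
are well-defined local martingales with brackets $\int_0^t\langle a_se_j,e_k\rangle\,ds$.

A *guide* is a Borel family of affine maps $g_s:H\to H$ whose coefficients are bounded on each $[0,t]$, $t<T$. A solution has *finite energy relative to $g$* if $\int_0^t|u_s(X_s)-g_s(X_s)|^2ds<\infty$ almost surely for all $t<T$. This is automatic when $u-g$ is locally bounded in $U$.

We now define the regression target. With $\psi(x)=\sinh(x)/x$, set
$$\Psi_{t|s}=\operatorname{diag}\frac{\psi(\lambda_k(T-t))}{\psi(\lambda_k(T-s))},\qquad \Gamma_\tau=\operatorname{diag}\frac1{\tau\psi(\lambda_k\tau)},\qquad g^z_s(x)=\Gamma_{T-s}\big(z-e^{(T-s)A}x\big).$$
The guide $g^z$ is the control of the Ornstein–Uhlenbeck bridge to $z\in H$. Next introduce a state-dependent frequency cut-off
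$$P_t=e^{\epsilon_tA},\qquad \epsilon_t=T(1+\|X_t\|)^{-m/\delta},\qquad \delta=(1-2\gamma)/4,$$
and the linear operator
$$(\mathcal K_s\chi)_t=\int_s^te^{(t-r)A}\Big((\mathrm{Id}-P_r)\nabla b_r\,\chi_r\,dr+\nabla\sigma_r[\chi_r]\,dB_r\Big),$$
which acts column by column on operator-valued $\chi$. The *modified Jacobian* $J_{t|s}$ solves $J=\Psi+\mathcal K_sJ$. Put $N=J-\Psi$ and
$$\Phi_{t|s}=\frac{T-t}{T-s}J_{t|s},\qquad \Lambda_{t|s}=e^{(T-t)A}\Gamma_{T-s}+\frac{N_{t|s}}{T-s}.$$
The *score process* has coordinates
$$\mathcal S_s^j=\int_s^T\big\langle\sigma_t^{-1}\big(\Lambda_{t|s}+P_t\nabla b_t\,\Phi_{t|s}\big)a_se_j,\;dB_t\big\rangle . \tag{4}$$
It does not depend on $G$. Finally, let
$$\tau_*=\inf\Big\{\tau>0:\sum_ke^{-2\lambda_k\tau}<\infty\Big\}\in[0,\infty].$$
Thus $\tau_*=0$ means that $e^{\tau A}$ is Hilbert–Schmidt on $U$ for all $\tau>0$.

**Theorem 2.2.** *Let Assumption 2.1 hold. For an observation $Y$ and Borel controls $u$ with values in $H_-$, define*
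$$\mathcal L(u)=\mathbb E\int_0^T(T-s)\,\|u_s(X_s;Y)-\mathcal S_s\|_-^2\,ds .$$

*(i) For every observation, $\mathcal L(0)<\infty$ and $\mathcal L$ has a minimiser $u^*$, unique up to null sets. For almost every $y$, the law $\mathbb P^y$ solves (2) with control $u^*(\cdot\,;y)$.*

*(ii) Suppose $\tau_*=0$. Then for every observation and almost every $y$, the law $\mathbb P^y$ has finite energy relative to $g=0$ and is the only such solution.*

*(iii) Let $\tau_*$ be arbitrary. Suppose that $Y=X_T$ or, more generally, that*
$$\sum_ke^{-\lambda_k\tau}\,\mathbb E\operatorname{Var}(X^k_T\mid Y)<\infty\quad\text{for all }\tau>0. \tag{5}$$
*Then for almost every $y$, the law $\mathbb P^y$ has finite energy relative to $g^z$, where $z=\mathbb E[X_T\mid Y=y]$, and is the only such solution.*

*(iv) Suppose $\tau_*>0$. Then there is an observation such that, for $y$ in a set of positive probability, equation (2) with control $u^*(\cdot\,;y)$ has a second solution $\mathbb Q\ne\mathbb P^y$ with $\frac12\le d\mathbb Q/d\mathbb P^y\le\frac32$.*

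Part (iv) holds for every admissible $b$, $\sigma$, $x_0$ and $T$. The two solutions have the same null sets and the same integrable functionals, so no energy or moment condition can separate them. Hence $\tau_*=0$ is necessary and sufficient for the conditioning theorem to hold for all observations.

**Remark 2.3 (Finite dimensions).** When $m=0$, the proofs also allow $P_t=0$. For $A=0$, the process (4) is then $a_s$ times the score process of Pidstrigach et al. (2025) with $\alpha_t=t$. Unlike their theorem, ours allows superlinear drifts such as the double well. It requires bounds on $\nabla b$ and $\nabla\sigma$, which their statement leaves unspecified. The conclusions concern almost every $y$ because the loss does not see null sets of observations.

### 2.1. Doob's $h$-Transform and Its Replacement

The number $\tau_*$ marks the time at which the $h$-transform ceases to exist.

**Proposition 2.4.** *Let $0<t<T$. If $T-t>\tau_*$, then $\mathbb P^y\ll\mathbb P$ on $\mathcal F_t$ for every observation and almost every $y$. If $T-t<\tau_*$, then almost every bridge is singular to $\mathbb P$ on $\mathcal F_t$.*

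In particular, when $\tau_*=\infty$, Theorem 2.2(iii) identifies bridges that are singular to $\mathbb P$ on every interval $[0,t]$. We therefore compare solutions with a guided process instead of with $\mathbb P$.

**Proposition 2.5.** *Fix $t<T$ and a guide $g$. Let $\mathbb G$ be the law on $C([0,t];H)$ of the maximal mild solution of (2) with $u=g$, restricted to non-explosion by time $t$.*

*(a) A Borel control has at most one solution on $[0,t]$ of finite energy relative to $g$. This solution is absolutely continuous with respect to $\mathbb G$.*

*(b) If $\mathbb Q,\mathbb Q'$ are such solutions for controls $u,u'$, then*
$$\mathrm{KL}(\mathbb Q\,|\,\mathbb Q')=\tfrac12\,\mathbb E_{\mathbb Q}\int_0^t|\sigma_s^{-1}(u_s-u'_s)(X_s)|^2ds \tag{6}$$
*whenever the right-hand side is finite.*

### 2.2. Malliavin Calculus and Integration by Parts

The next identity replaces the generalised Tweedie formula. It makes no reference to a density.

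**Proposition 2.6 (Tweedie formula without densities).** *Let $0\le s_1<s_2<T$, let $F$ be bounded and $\mathcal F_{s_1}$-measurable, and let $f$ be bounded and Borel. Then for every $j$,*
$$\mathbb E\Big[Ff(X_T)\int_{s_1}^{s_2}\langle\sigma_se_j,dB_s\rangle\Big]=\mathbb E\Big[Ff(X_T)\int_{s_1}^{s_2}\mathcal S^j_s\,ds\Big]. \tag{7}$$

The reason for the particular weights in (4) is the following decomposition.

**Proposition 2.7.** *We have $\mathcal S_s=g_s^{X_T}(X_s)+\mathcal R_s$ with $\mathcal R_s\in U$. With $\tau=T-s$,*
$$\mathbb E|\mathcal R_s|^2+\mathbb E\|g^{X_T}_s(X_s)\|^2\le C\tau^{-1-2\gamma},\qquad \mathbb E|\mathcal S_s|^2\le C\tau^{-1-2\gamma}+C\tau|\Gamma_\tau|_{\rm HS}^2 . \tag{8}$$
*The function $|\Gamma_\tau|_{\rm HS}$ is non-increasing in $\tau$ and finite for $\tau>\tau_*$.*

### 2.3. Amortised Conditioning and Forward-KL

*Proof of Theorem 2.2.* (i) By (8), $\mathcal L(0)\le C\int_0^T\tau^{-2\gamma}d\tau<\infty$. The minimiser is the orthogonal projection of $\mathcal S$ onto the functions of $(s,X_s,Y)$. Thus $u_s^*(X_s;Y)=\mathbb E[\mathcal S_s\mid X_s,Y]$ for almost every $s$.

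Integrating out $\xi$, we may replace $f(X_T)$ in (7) by any bounded function of $Y$. The pair $(\mathcal S_s,Y)$ is a function of $X_s$, of $\xi$ and of the increments of $B$ after time $s$. It is therefore conditionally independent of $\mathcal F_s$ given $X_s$, and we may also replace $\mathcal S_s$ by $u^*_s(X_s;Y)$. Hence the processes (3), with control $u^*(\cdot\,;Y)$, are martingales for the filtration $\mathcal F_t\vee\sigma(Y)$.

Disintegrate this identity for rational times and a countable generating family of variables $F$. By path continuity, the processes (3) are martingales under $\mathbb P^y$ for almost every $y$. Their brackets are almost sure limits along a deterministic sequence of partitions, so they are unchanged by the disintegration.

(ii) By (8) and Jensen's inequality, $\mathbb E\int_0^t|u_s^*(X_s;Y)|^2ds<\infty$ for $t<T$. Apply Proposition 2.5 with $g=0$.

(iii) Let $\bar z=\mathbb E[X_T\mid Y]$. Proposition 2.7 gives
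$$u^*_s(X_s;Y)-g_s^{\bar z}(X_s)=\mathbb E\big[\mathcal R_s+\Gamma_{T-s}(X_T-\bar z)\,\big|\,X_s,Y\big].$$
By (9) below, the entries of $\Gamma_\tau$ are at most $3\tau^{-1}e^{-\lambda_k\tau/2}$. So (5) and (8) bound the right-hand side in $L^2(\Omega;U)$, uniformly for $s\le t<T$. Apply Proposition 2.5 again.

(iv) This is proved in Appendix A.6. ∎

**Remark 2.8 (KL interpretation).** In cases (ii) and (iii), the regression on $[0,t]$ may also be carried out with the squared norm $|\sigma_s^{-1}\cdot|^2$ and no time weight. The minimiser is the same and the minimum is finite. By (6), a finite excess loss equals twice the amortised forward KL divergence from $\mathbb P^Y$ to the finite-energy controlled law, whenever that law exists.

## 3. On the Choice of Weights

A target that ignores the structure of the observation can have infinite unweighted loss. Take planar Brownian motion and $Y=X^1_T$. For any $\alpha$, the second coordinate of the target of Pidstrigach et al. (2025) contains a term $\int_s^Tc_t\,dB^2_t$ with $\int_s^Tc_t\,dt=1$. This term is independent of $(X_s,B^1)$ and has variance at least $1/(T-s)$. Their loss is therefore $+\infty$ for every control.

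The factor $T-s$ in Theorem 2.2 removes this divergence. For additive noise and linear observations, a better target removes it without any weight.

Let $\Pi$ be the projection onto an arbitrary set of coordinates. Define $\mathcal S^\Pi$ by (4) with
$$P_t=\mathrm{Id},\qquad \Phi_{t|s}=\tfrac{T-t}{T-s}\Psi_{t|s}\Pi+e^{(t-s)A}(\mathrm{Id}-\Pi),\qquad \Lambda_{t|s}=e^{(T-t)A}\Gamma_{T-s}\Pi .$$

**Theorem 3.1.** *In addition to Assumption 2.1, let $\sigma=\mathrm{Id}$. Let $b_t:H\to U$ be Gâteaux differentiable, with value and derivative polynomially bounded uniformly in $t$. Let $Y=\Pi X_T$ and*
$$\mathcal L^\Pi(u)=\mathbb E\int_0^T|u_s(X_s;Y)-\mathcal S^\Pi_s|^2ds .$$
*Whatever the value of $\tau_*$, this loss has a unique minimiser $u^*$, and*
$$\mathcal L^\Pi(u^*)\le2T\Big(\sup_t\mathbb E|b_t|^2+\sup_t\mathbb E\|\nabla b_t\|^2_{H\to U}\int_0^T\|e^{rA}\|_{\rm HS}^2\,dr\Big).$$
*For almost every $y$, the law $\mathbb P^y$ is the unique solution of (2) with control $u^*(\cdot\,;y)$ and finite energy relative to $\Pi g^y$.*

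*Proof.* Here $\mathcal K_s=0$. The new pair $(\Phi,\Lambda)$ satisfies identity (13) below, and $\Pi\Phi_{T|s}=0$. The proof of Proposition 2.6 therefore gives (7) for all functions of $\Pi X_T$.

The mild equation gives $\mathcal S_s^\Pi=\Pi g_s^Y(X_s)+\mathcal R_s$, where
$$\mathcal R_s=\int_s^T(\nabla b_t\Phi_{t|s})^*dB_t-\int_s^T\Lambda_{t|s}b_t\,dt .$$
Entrywise, $0\le\Phi_{t|s}\le e^{(t-s)A}$ and $0\le\Lambda_{t|s}\le(T-s)^{-1}$. Hence $\int_0^T\mathbb E|\mathcal R_s|^2ds$ obeys the stated bound. The minimiser is $\Pi g_s^Y(X_s)+\mathbb E[\mathcal R_s\mid X_s,Y]$. Conclude as in Theorem 2.2(i) and (iii). ∎

**Remark 3.2 (Inpainting).** If $A=-\lambda\,\mathrm{Id}$, Theorem 3.1 covers $Y=LX_T$ for every bounded linear $L$ from $H$ to a separable Hilbert space, such as restriction to a subdomain.

To see this, let $\Pi$ be the $U$-orthogonal projection onto $(\ker L|_U)^\perp$. In each of $\Pi U$ and $(\mathrm{Id}-\Pi)U$, choose a $U$-orthonormal basis that is $H$-orthogonal. Call the combined basis $(e'_k)$. The summable weights $q'_k=\|e'_k\|^2$ define a space $H'$, and the identity of $U$ extends to a bounded map $\iota:H'\to H$.

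The mild formula lifts the process to $H'$, with $X_t=e^{-\lambda t}x_0+\iota X'_t$, and $X'$ satisfies the hypotheses of Theorem 3.1. Since $L\iota(\mathrm{Id}-\Pi)=0$, the variable $Y$ is a function of $\Pi X'_T$. Conversely, the range of $(L|_U)^*$ is dense in $\Pi U$, and $h\mapsto\langle h,X'_T\rangle$ is bounded from $U$ to $L^2(\Omega)$. So $Y$ determines $\Pi X'_T$ almost surely.

## 4. Examples

In the first two examples $x_0$ is smooth and $\tau_*=0$, so every observation is covered.

**Allen–Cahn with Multiplicative White Noise.** Let $A$ be the Dirichlet Laplacian on $(0,1)$ and $b(x)=x-x^3$. Let $\sigma(x)$ be multiplication by $\varsigma\circ x$, where $\varsigma\in C_b^1(\mathbb R)$ and $\inf\varsigma>0$. Take $U=L^2$, $H=H^{1/3}\subset L^6$ and $\gamma=5/12$. Then (A1) holds, and (A2) follows because $b$ is a continuous polynomial from $H$ to $U$. Condition (A3) follows from $|fe_k|^2\le2|f|^2$. Condition (A4) follows from the mild formula and the finiteness of all sup-norm moments (Cerrai, 2003).

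**Navier–Stokes on the Two-Dimensional Torus.** Take $U=H^{5/2}$ and $H=H^2$, as spaces of mean-zero divergence-free fields, with $\sigma=\mathrm{Id}$ and $\gamma=1/4$. The nonlinearity is bounded and bilinear from $H^2\times H^2$ to $H^1$, which gives (A2). The noise is Hilbert–Schmidt into $H^1$, so Itô's formula bounds all moments of the enstrophy. Two applications of the mild formula raise the regularity to $H^{3/2}$ and then to $H^2$, which gives (A4).

**Function-Space Diffusion Models.** Let $I=\mathbb N$, $A=-\frac12\mathrm{Id}$, $\sigma=\mathrm{Id}$ and $\sum q_k<\infty$. Let the learned part $b_t:H\to U$ of the drift have linear growth and bounded derivative, uniformly in $t$. Here $\tau_*=\infty$. Bridges and noise-free linear observations are identified by Theorems 2.2(iii) and 3.1, while some other observations are not, by Theorem 2.2(iv).

## 5. Conclusion

Under Assumption 2.1, regression against (4) always recovers the drift of the conditioned process. This drift determines the law for all observations exactly when $\tau_*=0$, and it always does so for bridges. Degenerate noise and non-diagonal unbounded linear parts are not treated here.

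## Appendix A. Proofs

We write $\tau=T-s$, and $[\,\cdot\,]_p$ for the norm of $L^p(\Omega)$, $p\ge2$.

We use the factorisation estimate (Da Prato and Zabczyk, 2014, Chapters 5 and 7). For $1/p<\alpha<1$, a convolution with $d\mathsf X=\mathsf b\,dr+\mathsf s\,dB$ has a continuous version and satisfies
$$\mathbb E\sup_{t\le T}\Big\|\int_0^te^{(t-r)A}d\mathsf X_r\Big\|^p\le C\sup_{t\le T}\mathbb E\Big\|\int_0^t(t-r)^{-\alpha}e^{(t-r)A}d\mathsf X_r\Big\|^p,$$
provided the integrals on the right exist with bounded $p$-th moments. We apply it with $\alpha<\delta$.

Truncation and Picard iteration then show that (1), also with a guide added, has a pathwise unique maximal mild solution. This solution is a measurable functional of the noise and of the parameters. By variation of constants, a continuous $H$-valued process that solves the equation coordinatewise is a mild solution.

### A.1. The Modified Jacobian

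The function $(\log\psi)'(x)=\coth x-1/x$ is non-negative, and is at least $\frac12$ for $x\ge2$. Hence, entrywise,
$$0\le\Psi_{t|s}\le\min\big(1,\,3e^{(t-s)A/2}\big),\qquad \Gamma_\tau=\tau^{-1}\Psi_{T|s}. \tag{9}$$
We also have $(1-e^{-\epsilon\lambda})e^{-r\lambda/2}\le C(\epsilon/r)^\delta$ and $\gamma+\frac12=1-2\delta$. So (A2) and the choice of $\epsilon_t$ give, for $\|\zeta\|\le1$ and some $m'$,
$$\begin{aligned}\|e^{rA}(\mathrm{Id}-P_t)\nabla b_t(X_t+\zeta)\|_{H\to H_+}&\le Cr^{\delta-1},\\ \|P_t\nabla b_t(X_t+\zeta)\|_{H\to U}&\le C(1+\|X_t\|)^{m'}.\end{aligned} \tag{10}$$
The first bound is deterministic, which is why no exponential moments will be needed.

By (10), (A3) and the inequalities of Burkholder, Minkowski and Cauchy–Schwarz,
$$\big[\|(\mathcal K_s\chi)_t\|_+\big]_p^2\le C\int_s^t(t-r)^{\delta-1}\big[\|\chi_r\|\big]_p^2\,dr. \tag{11}$$
The same proof gives (11) for operator-valued $\chi$ with Hilbert–Schmidt norms.

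By (9) and (A1), $\|\Psi_{t|s}\|_{\rm HS}\le C(t-s)^{-\gamma}$. By induction, for $j\ge1$,
$$\big[\|(\mathcal K_s^j\Psi)_t\|_{+,\rm HS}\big]_p^2\le c_j(t-s)^{j\delta-2\gamma},\qquad c_{j+1}/c_j=C\,\mathrm{Beta}(\delta,1-2\gamma+j\delta)\to0.$$
Thus $N=\sum_{j\ge1}\mathcal K_s^j\Psi$ converges, has a jointly measurable version, and satisfies
$$\big[\|N_{t|s}\|_{+,\rm HS}\big]_p+\big[\|\Phi_{t|s}\|_{\rm HS}\big]_p\le C(t-s)^{-\gamma}. \tag{12}$$

The entries $\varphi_t=\sinh(\lambda_k(T-t))/\sinh(\lambda_k\tau)$ of $\frac{T-t}{\tau}\Psi_{t|s}$ solve
$$\varphi'_t=-\lambda_k\varphi_t-e^{-\lambda_k(T-t)}(\Gamma_\tau)_{kk},\qquad\varphi_s=1.$$
Combining this with the product rule for each coordinate of $\frac{T-t}\tau N_{t|s}$ gives
$$\Phi_{t|s}=e^{(t-s)A}+(\mathcal K_s\Phi_{\cdot|s})_t-\int_s^te^{(t-r)A}\Lambda_{r|s}\,dr. \tag{13}$$
Since $\Phi_{T|s}=0$, the control $\Lambda$ steers a perturbation made at time $s$ to zero at time $T$.

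### A.2. Proof of Proposition 2.6

**Lemma A.1.** *Let $c$ be progressive and $U$-valued, with $\sup_t[|c_t|]_p<\infty$ for all $p$. Let $\phi$ solve*
$$\phi_t=\int_0^te^{(t-r)A}c_r\,dr+(\mathcal K_0\phi)_t$$
*with $\sup_t[\|\phi_t\|]_p<\infty$ for all $p$. Put $\theta_t=\sigma_t^{-1}(c_t-P_t\nabla b_t\phi_t)$. Then, for every $C^2_b$ function $f$ of finitely many coordinates,*
$$\mathbb E[\nabla f(X_T)\phi_T]=\mathbb E\Big[f(X_T)\int_0^T\langle\theta_t,dB_t\rangle\Big].$$

*Proof.* **The perturbation.** Let $\pi$ be the nearest-point projection onto the unit ball of $H$, and put
$$\mathcal N(\Delta)_t=\int_0^te^{(t-r)A}\Big((\mathrm{Id}-P_r)\big(b_r(X_r+\pi\Delta_r)-b_r\big)dr+\big(\sigma_r(X_r+\Delta_r)-\sigma_r\big)dB_r\Big).$$
By (10) and (A3), the difference $\mathcal N(\Delta)-\mathcal N(\Delta')$ obeys the bound (11) with $\chi=\Delta-\Delta'$. Picard iteration therefore solves
$$\Delta^\varepsilon_t=\varepsilon\int_0^te^{(t-r)A}c_r\,dr+\mathcal N(\Delta^\varepsilon)_t,$$
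with $\sup_t[\|\Delta_t^\varepsilon\|]_p\le C\varepsilon$. By factorisation, $\Delta^\varepsilon$ is continuous and $[\sup_t\|\Delta^\varepsilon_t\|]_p\le C\varepsilon$.

**Its derivative.** Write
$$\frac{\Delta^\varepsilon}\varepsilon-\phi=\frac{\mathcal N(\Delta^\varepsilon)-\mathcal N(\varepsilon\phi)}\varepsilon+\Big(\frac{\mathcal N(\varepsilon\phi)}\varepsilon-\mathcal K_0\phi\Big).$$
At each time the last term tends to zero in $L^p$, by Gâteaux differentiability and dominated convergence. Along any sequence $\varepsilon\to0$, the bounded function $\ell(t)=\limsup[\|\Delta_t^\varepsilon/\varepsilon-\phi_t\|]_p^2$ thus satisfies
$$\ell(t)\le C\int_0^t(t-r)^{\delta-1}\ell(r)\,dr.$$
Iterating gives $\ell=0$.

**The change of measure.** Set
$$\theta_t^\varepsilon=\sigma_t(X_t+\Delta^\varepsilon_t)^{-1}\Big(\varepsilon c_t-P_t\big(b_t(X_t+\pi\Delta_t^\varepsilon)-b_t\big)\Big).$$
By (A3) and self-adjointness, each map $x\mapsto\sigma_t(x)e_k$ is continuous. The uniform bounds then make $\sigma_t(\cdot)$ and its inverse strongly continuous. With (10) and (A4), this gives $\theta^\varepsilon/\varepsilon\to\theta$ in $L^p(dt\otimes\mathbb P;U)$ for every $p$.

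Let $\rho\le T$ be the first time at which $\|\Delta_t^\varepsilon\|$ or $\int_0^t|\theta^\varepsilon|^2$ reaches $1$. Then $\mathbb P(\rho<T)=O(\varepsilon^4)$.

Let $E^\varepsilon$ be the stochastic exponential of $-\int_0^{\cdot\wedge\rho}\langle\theta^\varepsilon,dB\rangle$. Its supremum is bounded in every $L^p$, uniformly in $\varepsilon$. From $E^\varepsilon_t-1=-\int_0^{t\wedge\rho}E^\varepsilon\langle\theta^\varepsilon,dB\rangle$ we get first $\sup_t|E^\varepsilon_t-1|\to0$ in $L^p$, and then
$$(E^\varepsilon_T-1)/\varepsilon\to-\int_0^T\langle\theta,dB\rangle\quad\text{in }L^2.$$

Under $E_T^\varepsilon\mathbb P$, the process $\tilde B=B+\int_0^{\cdot\wedge\rho}\theta^\varepsilon dt$ is a cylindrical Brownian motion. Up to time $\rho$, the process $X+\Delta^\varepsilon$ solves (1) driven by $\tilde B$. Pathwise uniqueness and Cauchy–Schwarz give
$$\mathbb Ef(X_T)=\mathbb E\big[E_T^\varepsilon f(X_T+\Delta_T^\varepsilon)\big]+O(\varepsilon^2).$$
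Differentiating at $\varepsilon=0$ proves the lemma. ∎

To prove (7), let $c_t$ and $\phi_t$ vanish for $t<s_1$. For $t\ge s_1$, set
$$c_t=F\Big(\mathbf 1_{t\le s_2}\,a_te_j-\int_{s_1}^{t\wedge s_2}\Lambda_{t|s}a_se_j\,ds\Big),\qquad \phi_t=F\int_{s_1}^{t\wedge s_2}\Phi_{t|s}a_se_j\,ds .$$
Since $s_2<T$, the bounds (9), (10) and (12) provide the moments required in Lemma A.1. They also justify the stochastic Fubini theorem.

Integrating (13) in $s$ shows that $\phi$ solves the equation of the lemma, and $\phi_T=0$. A second use of Fubini gives
$$\int_0^T\langle\theta_t,dB_t\rangle=F\Big(\int_{s_1}^{s_2}\langle\sigma_se_j,dB_s\rangle-\int_{s_1}^{s_2}\mathcal S_s^j\,ds\Big).$$
This proves (7) for smooth cylindrical $f$. Both sides of (7) are integrals of $f$ against finite signed measures, so the identity extends to bounded Borel $f$. ∎

### A.3. Proof of Proposition 2.7

Put $D_t=e^{(T-t)A}\Gamma_\tau$. The mild equation gives
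$$g_s^{X_T}(X_s)=\int_s^TD_t(b_t\,dt+\sigma_t\,dB_t). \tag{14}$$
Subtracting this from (4), coordinate by coordinate, yields
$$\mathcal R_s=\int_s^T(a_sD_t-D_ta_t)\sigma_t^{-1}dB_t+\int_s^Ta_s\Big(\frac{N_{t|s}}\tau+P_t\nabla b_t\Phi_{t|s}\Big)^*\sigma_t^{-1}dB_t-\int_s^TD_tb_t\,dt .$$
By (9), $D_t$ is $\tau^{-1}e^{\tau A/2}$ times a diagonal operator of norm at most $3$. We bound the three terms in turn.

- Since $a-\mathrm{Id}=(\sigma-\mathrm{Id})(\sigma+\mathrm{Id})$, condition (A3) gives $|D_t(a_r-\mathrm{Id})|_{\rm HS}\le C\tau^{-1-\gamma}$ for every $r$. The adjoint obeys the same bound, and hence so does $a_sD_t-D_ta_t=(a_s-\mathrm{Id})D_t-D_t(a_t-\mathrm{Id})$.
- By (10), (12) and (A4), the second integrand has mean square $|\cdot|_{\rm HS}$-norm at most $C\tau^{-2}(t-s)^{-2\gamma}$.
- By (A2) and (A4), the third term has norm at most $C\tau^{-\gamma-1/2}$ in $L^2(\Omega;H_+)$.

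The Itô isometry now gives $\mathbb E|\mathcal R_s|^2\le C\tau^{-1-2\gamma}$. The other bounds in (8) follow from (14), because $\|D_t\|_{\rm HS}\le C\tau^{-1-\gamma}$ and $|D_t|_{\rm HS}\le|\Gamma_\tau|_{\rm HS}$.

Finally, $\lambda/\sinh(\lambda\tau)$ decreases in $\tau$ and is at most $C_{\tau,\tau'}e^{-\lambda\tau'}$ for every $\tau'<\tau$. This proves the last assertion. ∎

### A.4. Proof of Proposition 2.5

Let $\mathbb Q$ be a finite-energy solution. By Lévy's characterisation, $W=\int\sigma^{-1}dM$ is a cylindrical Brownian motion. Put $v=\sigma^{-1}(u-g)$ and
$$\mathcal E_r(X)=\int_0^r|v_s(X_s)|^2ds+\sup_{s\le r}\|X_s\|.$$
Here $|v|=\infty$ where $u-g\notin U$, and $\mathcal E=\infty$ after an explosion. Under $\mathbb Q$, the function $r\mapsto\mathcal E_r(X)$ is finite and continuous.

For $n>\|x_0\|$, let $\rho=t\wedge\inf\{r:\mathcal E_r(X)\ge n\}$. By Girsanov's theorem, $\tilde W=W+\int_0^{\cdot\wedge\rho}v\,ds$ is a cylindrical Brownian motion under an equivalent measure. Up to time $\rho$, the process $X$ agrees with the maximal guided solution $\tilde X$ driven by $\tilde W$.

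The events $\{\mathcal E_t(X)<n\}$ and $\{\mathcal E_t(\tilde X)<n\}$ coincide. Indeed, on the first event the two paths agree on $[0,t]$, and off it $\mathcal E_\rho(\tilde X)=\mathcal E_\rho(X)=n$.

Undo the change of measure on this event and let $n\to\infty$. This gives
$$\frac{d\mathbb Q}{d\mathbb G}=\mathbf 1_{\{\mathcal E_t<\infty\}}\exp\Big(\int_0^t\langle v_s,d\tilde W_s\rangle-\frac12\int_0^t|v_s|^2ds\Big).$$
In this formula $\tilde W$ is the driving noise of the guided equation, which is a functional of the path because $\sigma$ is invertible. The integral is defined on $\{\mathcal E_t<\infty\}$ by the localisation above. The right-hand side depends only on $u$ and $g$, which proves (a).

In (b), the hypothesis implies that $d\mathbb Q'/d\mathbb G>0$ holds $\mathbb Q$-almost surely. Under $\mathbb Q$ we have $d\tilde W=dW+v\,ds$, so
$$\log\frac{d\mathbb Q}{d\mathbb Q'}=\int_0^t\langle v-v',dW\rangle+\frac12\int_0^t|v-v'|^2ds .$$
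Taking expectations gives (6). ∎

### A.5. Proof of Proposition 2.4

If $T-t>\tau_*$, then (8) shows that $\mathbb P^y$ has finite energy on $[0,t]$ relative to $g=0$. Theorem 2.2(i) and Proposition 2.5 give $\mathbb P^y\ll\mathbb P$ on $\mathcal F_t$.

For the second claim, write
$$X_t=e^{tA}x_0+Z_t+V_t,\qquad Z_t=\int_0^te^{(t-r)A}dB_r .$$
By (A2)–(A4), $V_t\in U$ almost surely. Call $K\subset I$ *large* if $\sum_{k\in K}e^{-2\lambda_k\tau}=\infty$ for every $0<\tau<\tau_*$. The set $I$ itself is large.

**Lemma A.2.** *Let $0<t<T$ with $T-t<\tau_*$, and let $K$ be large. Let $X'$ solve (1) with a noise $B'$ whose coordinates in $K$ are independent of $B$. Then there is a Borel set $O_t\subset H\times H$ such that, almost surely, $(X_t,X_T)\in O_t$ and $(X_t,X'_T)\notin O_t$.*

*Proof.* Put $w_k=e^{-\lambda_k(T-t)}$ and $v_k(t)=\operatorname{Var}Z^k_t=\int_0^te^{-2\lambda_kr}dr$. All sums below run over $k\in K$ with $k\le n$.

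Since $v_k(t)\ge\eta e^{-2\lambda_k\eta}$ for $0<\eta\le t$, largeness gives $s_n:=\sum w_k^2v_k(t)\to\infty$. Define
$$\Theta_n(x,z)=s_n^{-1}\sum w_k\,(x-e^{tA}x_0)^k\,(z-e^{TA}x_0)^k .$$
The sum $s_n^{-1}\sum w_kZ_t^kZ_T^k$ has mean $1$. With $Z'_T$ in place of $Z_T$ it has mean $0$. In both cases its variance is at most $2T/s_n$.

As $v_k(T)\le(T/t)v_k(t)$, we have
$$\Big|\sum w_kV_t^kZ_T^k\Big|\le|V_t|\Big(\sum w_k^2(Z_T^k)^2\Big)^{1/2}=O_{\mathbb P}(s_n^{1/2}).$$
The other mixed terms are bounded in the same way, and the terms with two factors $V$ are $O_{\mathbb P}(1)$.

Thus $\Theta_n(X_t,X_T)\to1$ and $\Theta_n(X_t,X'_T)\to0$ in probability. Pass to a subsequence along which both limits hold almost surely, and let $O_t$ be the set where that subsequence tends to $1$. ∎

Take $K=I$. The lemma shows that the law of $(X_t,X_T)$ is singular to the product of its marginals. Disintegrating in $X_T$ proves the second claim. ∎

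### A.6. Proof of Theorem 2.2(iv)

Let $t_0=\max(T-\tau_*,0)$, let $\mu$ be the law of $X_T$, and write $\mathbb B^z$ for the bridge to $z$. We hide the endpoint in a pair, in such a way that the path reveals the true endpoint immediately after $t_0$.

**Step 1: the observation.** Fix a large set $K$. Given $X_T$, draw a conditionally independent copy $\bar B$ of $B$. Its solution satisfies $\bar X_T=X_T$. Replace the coordinates of $\bar B$ in $K$ by fresh independent Brownian motions, and call the result $B'$, with solution $X'$. Let $Y$ be the pair $(X_T,X'_T)$, listed in an order decided by an independent fair coin.

This is an observation, since it is generated from $X_T$ and independent randomness. The pair $(\bar X_T,X'_T)$ is exchangeable, so for $y=(z_1,z_2)$,
$$\mathbb P^y=\tfrac12(\mathbb B^{z_1}+\mathbb B^{z_2}).$$
Let $\vartheta=\mathbf 1_{\{X_T=z_1\}}$. By Lemma A.2, for almost every $y$ we have $z_1\ne z_2$, and $\vartheta=\mathbf 1_{O_t}(X_t,z_1)$ holds $\mathbb P^y$-almost surely for every rational $t\in(t_0,T)$.

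**Step 2: the second solution.** Define
$$\frac{d\mathbb Q}{d\mathbb P^y}=1+\tfrac12\big(\vartheta-\mathbb E^y[\vartheta\mid\mathcal F_{t_0}]\big)\in[\tfrac12,\tfrac32].$$
The two laws agree on $\mathcal F_{t_0}$. For every $t>t_0$, the density is $\mathcal F_t$-measurable up to null sets.

The continuous martingales (3) therefore remain martingales under $\mathbb Q$ on $[0,t_0]$ and on $(t_0,T)$. By continuity in $L^1$, they are martingales on $[0,T)$. Their brackets are unchanged, so $\mathbb Q$ solves (2).

Moreover, $\mathbb Q\ne\mathbb P^y$ unless $\mathbb B^{z_1}$ and $\mathbb B^{z_2}$ are singular on $\mathcal F_{t_0}$. If $t_0=0$, this $\sigma$-field is trivial, and $K=I$ completes the proof.

**Step 3: the choice of $K$ when $0<\tau_*<T$.** In this case $\lambda_k\to\infty$. Choose disjoint finite sets $K_j\subset\{k:\lambda_k\tau_*\ge j^2\}$, $j\ge2$, with
$$1\le\sum_{k\in K_j}e^{-2\lambda_k\tau_*(1-1/j)}\le2 .$$
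This is possible because the full series diverges and its terms are at most $1$. Then $\sum_{k\in K_j}e^{-2\lambda_k\tau_*}\le2e^{-2j}$, and every set $K^{(n)}=\bigcup_{j\ge n}K_j$ is large.

Use $K=K^{(n)}$ in Step 1 and let $n\to\infty$. Then $B'\to\bar B$ coordinatewise, and both have Wiener law. By Lusin's theorem, $f(B')\to f(\bar B)$ in probability for every Borel map $f$ into a separable metric space. In particular, $X'_T\to\bar X_T$ in $H$ and $V'_T\to\bar V_T$ in $U$, in probability.

For the Gaussian parts,
$$\mathbb E\int_0^{t_0}|\Gamma_{T-s}(\bar Z_T-Z'_T)|^2ds\le\sum_{k\in K^{(n)}}\frac1{\lambda_k}\int_{\tau_*}^\infty\frac{\lambda_k^2\,d\tau}{\sinh^2(\lambda_k\tau)}=\sum_{k\in K^{(n)}}\frac2{e^{2\lambda_k\tau_*}-1}\to0 .$$

Let $\mathbb G^z$ be the measure of Proposition 2.5 on $[0,t_0]$ for the guide $g^z$. The difference $g_s^z-g_s^{z'}=\Gamma_{T-s}(z-z')$ does not depend on the state. Girsanov's theorem and Pinsker's inequality give
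$$\|\mathbb G^z-\mathbb G^{z'}\|_{\rm TV}^2\le C\int_0^{t_0}|\Gamma_{T-s}(z-z')|^2ds .$$
Hence $\mathbb E\|\mathbb G^{X_T}-\mathbb G^{X_T'}\|_{\rm TV}\to0$.

**Step 4: from guided laws to bridges.** By part (iii) and Proposition 2.5, we have $\mathbb B^z=\varrho(z,\cdot)\,\mathbb G^z$ on $\mathcal F_{t_0}$. Here $\varrho\in L^1(\nu)$, where $\nu=\mu(dz)\,\mathbb G^z(d\omega)$. Both $X_T$ and $X_T'$ have law $\mu$. So for every bounded continuous $\varrho_c$, on $\mathcal F_{t_0}$,
$$\begin{aligned}\mathbb E\|\mathbb B^{X_T}-\mathbb B^{X'_T}\|_{\rm TV}\le{}&2\|\varrho-\varrho_c\|_{L^1(\nu)}+\|\varrho_c\|_\infty\,\mathbb E\|\mathbb G^{X_T}-\mathbb G^{X'_T}\|_{\rm TV}\\&+\mathbb E\int|\varrho_c(X_T,\omega)-\varrho_c(X'_T,\omega)|\,\mathbb G^{X_T}(d\omega).\end{aligned}$$
The last two terms vanish as $n\to\infty$, and the first can be made arbitrarily small. For large $n$, the two bridges are therefore non-singular on $\mathcal F_{t_0}$ with probability close to one. Step 2 completes the proof. ∎

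**Remark A.3.** If $T\le\tau_*$, take $K=I$ and give the coin a bias $p\in(0,1)$. The law of $Y$ is $\mu\otimes\mu$ for every $p$. The minimiser $u^*$ does not depend on $p$ either, because $(X_t,Y)$ determines the coin for every $t>0$. Yet the conditional law is $p\mathbb B^{z_1}+(1-p)\mathbb B^{z_2}$. So no rule for selecting a solution can recover the conditional law from the learned control.

## Appendix B. Related Work

The closest result is Theorem 2.1 of Pidstrigach et al. (2025). Aydın and Başar (2026) treat degenerate equations in $\mathbb R^n$ through a limit of increment regressions. They assume that the conditional law has a square-integrable density before time $T$, and they leave infinite dimensions open. Their degenerate setting is not covered here.

In infinite dimensions, Goldys and Maslowski (2008) derive the equation of the Ornstein–Uhlenbeck bridge and use it to study transition densities of semilinear equations with additive noise. Baker et al. (2024) construct $h$-transforms for events of positive probability and for noisy observations. Baker et al. (2026) do so for function-space diffusion models with dominated likelihoods. Pieper-Sethmacher et al. (2025) treat finite-rank linear observations under additive noise and bounded Lipschitz drift. They obtain the bridge equation conditionally on a differentiability property of $h$ (see their Remark 2.5). Theorem 2.2 needs no such property and also applies when $h$ does not exist.

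Several ideas in the proofs come from earlier work.

- Lemma A.1 follows the Girsanov approach of Bismut (1984); see also Elworthy and Li (1994). Derivative formulas in Hilbert spaces appear in Peszat and Zabczyk (1995) and Wang and Xu (2010).
- Finding drifts by integration by parts is used for time reversal by Föllmer and Wakolbinger (1986), and for enlarged filtrations by Imkeller et al. (2001). Variations that fix the endpoint are used by Rœlly and Thieullen (2002).
- Moving $\nabla b$ into the weight is the reparametrisation of Domingo-Enrich et al. (2024). Controlling low frequencies while leaving high ones to dissipation is the Foiaş–Prodi idea, as used by Hairer and Mattingly (2006).
- Comparison with a guided process follows Delyon and Hu (2006). Proposition 2.5 adapts the localised Girsanov argument of Liptser and Shiryaev (2001, Chapter 7), and Lemma A.2 is a test of Feldman–Hájek type.

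To our knowledge, the target (4) with its decomposition, the resulting identification of singular nonlinear bridges, and the criterion $\tau_*=0$ are new.
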